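\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eo}{e^{\mathrm o}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\begin{center}
{\Large\bf Minimax Rates and Sharp Conditions for Inference\\
in the Data-Adaptive Factor Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}:
This paper determines how accurately the factors and loadings of the data-adaptive factor model (DAFM) of Park and Oh (2025) can be estimated from an $N\times T$ panel. Their theory gives the rate $\min(N,T)^{-1/2}$ for both, and it requires $N\asymp T$ for asymptotic normality. We assume that the densities are H\"older smooth of any order $\beta>0$ and let $N$ and $T$ grow at arbitrary polynomially related rates. We show that the minimax rate for the factors is $N^{-1/2}+(T\log T)^{-(1+\beta)/2}$. Our estimator attains this rate, and it has the same expansion and normal limit as an oracle that knows the loadings whenever $N=o\{(T\log T)^{1+\beta}\}$. If this condition fails, no estimator has that expansion uniformly over the model. The same statements hold for the loadings with $N$ and $T$ exchanged. The results include the single-quantile factor model as a special case.

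\section{Introduction}

Factor models describe a large panel through a few latent series and their loadings. Each loading is estimated from $T$ observations and each factor value from $N$ observations, so errors on one side can limit the accuracy on the other. For principal components, Bai (2003) obtained normal limits for the factors when $N=o(T^2)$ and for the loadings when $T=o(N^2)$. Conditions of this type persist in recent work on nonlinear latent variable models (Cui and Xu, 2026). Quantile factor models (Ando and Bai, 2020; Chen et al., 2021) impose the factor structure on a quantile instead of the mean. The data-adaptive factor model (DAFM) of Park and Oh (2025) lets several quantiles share the same factors. Park and Oh proved that the minimizer of a composite check loss converges at the rate $\min(N,T)^{-1/2}$. They also derived normal limits for a smoothed version, assuming $N\asymp T$ and at least nine bounded derivatives of the densities.

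Several related results are available. Chen and Feng (2025) require the factors to be strong only after pooling over quantile levels, and they prove normality for a density-weighted estimator when $N\asymp T$. He et al.\ (2020) give expansions for alternating quantile regressions; the one for the factors requires $N\log^2N=o(T)$. Liu (2026) allows dependent errors and shows that the overall rate $\min(N,T)^{-1/2}$ cannot be improved. These results do not say how well the factors can be estimated when $N$ is much larger than $T$. All the normal limits for quantile factors that we know of lie within the range $N=o(T^2)$.

The closest work on removing such restrictions concerns a fixed number of common parameters. Bonhomme et al.\ (2024, 2026) construct moment functions that are orthogonal to incidental parameters to any chosen order. For the slope in fixed effects quantile regression, Chiang and Wu (2026) allow up to $N=o(T^3)$, depending on the regularity of the densities. Our problem differs in that no regressor is observed, the dimension of the target diverges, and each of the $NT$ observations may have its own unknown density.

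This paper makes three contributions. First, for $\beta$-H\"older densities we construct an estimator whose factors converge at the rate $N^{-1/2}+(T\log T)^{-(1+\beta)/2}$, and symmetrically for the loadings. Second, we prove a matching lower bound, including the logarithm. Third, we obtain the limit laws of Park and Oh under their normalization, with $N\asymp T$ replaced by $N=o\{(T\log T)^{1+\beta}\}$ for the factors and by $T=o\{(N\log N)^{1+\beta}\}$ for the loadings. We also show that these conditions are necessary for the underlying expansions. Under the smoothness assumed by Park and Oh, the whole range $T^{1/10}\le N\le T^{10}$ is covered. To our knowledge, the results are new even for a single quantile. The proofs are in the supplement that follows the references.

\section{The model and its estimation}

\subsection{Data-adaptive factor model}

Fix levels $0<\tau_1<\cdots<\tau_K<1$, weights $w_k>0$, and a known number of factors $r$. DAFM states that
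\[
P\big(X_{it}\le \lambda_{k,i}^{0\prime}f_t^0\big)=\tau_k,\qquad k\le K,\ i\le N,\ t\le T,
\]
where $\lambda^0_{k,i},f^0_t\in\R^r$ are fixed parameters. They form the rows of $\Lambda_k^0$ and $F^0$. The composite loss of the cell $(i,t)$ is $\sum_kw_k\rho_{\tau_k}(X_{it}-\lambda_{k,i}'f_t)$, where $\rho_\tau(y)=y(\tau-\ind\{y\le0\})$. We write $\|\cdot\|$ for the Frobenius norm and $\avg$ for an arithmetic mean.

\subsection{Normalization and orientation}

As in Park and Oh (2025), $F^{0\prime}F^0/T=I_r$, and $\Lambda_{k^*}^{0\prime}\Lambda^0_{k^*}/N$ is diagonal for a given index $k^*$.

Let $n=\max(N,T)$ and $m=\min(N,T)$. Transposing if necessary, we write the panel as $(X_{aj})$, with rows $a\le n$ and columns $j\le m$. If $N\ge T$, put $u_a=(\lambda_{1,a}',\ldots,\lambda_{K,a}')'$ and $v_j=f_j$. Otherwise, put $u_a=f_a$ and $v_j=(\lambda_{1,j}',\ldots,\lambda_{K,j}')'$. In both cases the $\tau_k$-quantile of $X_{aj}$ is $u_a^{0\prime}E_kv_j^0$, where the zero-one matrix $E_k$ selects the $k$th block. Let $d$ be the dimension of $u_a$. Let $U$ and $V$ be the matrices whose rows are the $r$-dimensional blocks of the $u_a$ and of the $v_j$, so that $U^0V^{0\prime}$ lists all $KNT$ quantiles. The scores of a cell with respect to the row and column parameters are
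\begin{align*}
\psi_{aj}(x,v)&=\sum_kw_kE_kv\,\big(\ind\{X_{aj}\le x'E_kv\}-\tau_k\big),\\
\phi_{aj}(x,v)&=\sum_kw_kE_k'x\,\big(\ind\{X_{aj}\le x'E_kv\}-\tau_k\big).
\end{align*}

\subsection{Corrected scores}

An estimate of $u_a^0$ has an error of order $m^{-1/2}$, and inserting it into $\phi_{aj}$ can create a bias that does not average out over the rows. We instead integrate $\phi_{aj}(\cdot,v_j)$ against a random signed measure.

Suppose that $n\le m^\alpha$ for a constant $\alpha$. Choose a small $\epsilon>0$ and a large $R$, and put
\[
\mathcal X=\{x\in\R^d:\|x\|\le R\},\qquad
L=\frac{\epsilon\log m}{4R^2(\sum_kw_k)^2},\qquad
Q=\Big\lceil\frac{\alpha}{10\epsilon}\Big\rceil .
\]
Let $\chi$ be a smooth, even, real function that is supported in the unit ball of $\R^d$ and equals one near zero. For a trial value $V$ and a set of columns $I$, let $b_I=(L|I|)^{-1/2}$ and define the real function
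\begin{equation}\label{eq:W}
W_a^I(x)=\frac1{(2\pi b_I)^d}\int\chi(\zeta)\prod_{l\in I}
\Big\{1+\frac{\mathrm i\,\zeta'\psi_{al}(x,v_l)}{|I|\,b_I}\Big\}\,d\zeta .
\end{equation}
A second set $\tilde I$, disjoint from $I$, supplies a Jacobian factor. Let $\tilde Z(x)=\avg_{l\in\tilde I}\psi_{al}(x,v_l)$, and let $\tilde x$ minimize $\|\tilde Z\|$ on $\mathcal X$. Let $\hat J$ be the forward-difference Jacobian of $\tilde Z$ at $\tilde x$ with step $m^{-1/8}$. The signed measure is
\[
\mu_a^{\tilde I,I}(g)=\min\{|\det\hat J|,\log m\}\int_{\mathcal X}g(x)W_a^I(x)\,dx .
\]
Split the columns at random into a set $I_0$ of size $\lceil\sqrt m\,\rceil$ and sets $I_1,\ldots,I_Q$ of nearly equal size. Let $I_+=I_1\cup\cdots\cup I_Q$ and $\mu_{a,\kappa}=\mu_a^{I_0,I_\kappa}$. The corrected score and an estimator of $u_a^0u_a^{0\prime}$ are
\[
\Gamma_{aj}(V)=\mu_a^{I_0\setminus\{j\},\,I_+\setminus\{j\}}\big(\phi_{aj}(\cdot,v_j)\big),\qquad
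\Xi_a(V)=\sum_{\kappa=1}^Q\mu_{a,\kappa}(xx')\prod_{\iota<\kappa}\{1-\mu_{a,\iota}(1)\}.
\]
We arrange $\Gamma_{a1},\ldots,\Gamma_{am}$ in a matrix $\Gamma_a$ of the same shape as $V$.

\subsection{Estimation algorithm}

Let $\eta=m^{-\epsilon}$, $B_0=\lceil m^{2\epsilon}\rceil$, and $B=\lceil m^{6\epsilon}\rceil$.
\begin{enumerate}
\item[Step 1.] Draw disjoint batches of rows $\mathcal B_0,\ldots,\mathcal B_B$ at random, each of size $n_0=\lfloor n/(B+1)\rfloor$.
\item[Step 2.] Let $(\check U,\check V)$ minimize the composite loss of the rows in $\mathcal B_0$, with every $r$-block restricted to norm at most $M$, the bound in Assumption~\ref{as:1}. Holding $\check U$ fixed, minimize again over $\|v_j\|\le R$ to obtain $V^{(1)}$. Let $\Pi=I-V^{(1)}(V^{(1)\prime}V^{(1)})^{-1}V^{(1)\prime}$.
\item[Step 3.] For $\ell=1,\ldots,B$, set $V^{(\ell+1)}=V^{(\ell)}-\eta\,\Pi\avg_{a\in\mathcal B_\ell}\Gamma_a(V^{(\ell)})$.
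\item[Step 4.] Let $\bar V=\avg_{B_0<\ell\le B}V^{(\ell)}$ and $\bar\Xi=\avg_{B_0<\ell\le B}\avg_{a\in\mathcal B_\ell}\Xi_a(V^{(\ell)})$. For every $a\le n$, let $\bar u_a\in\R^d$ minimize the composite loss of row $a$ given $\bar V$. Read off $\bar F$ and $\bar\Lambda_k$ from $(\bar U,\bar V)$.
\item[Step 5.] Among the diagonal $r\times r$ blocks of $\bar\Xi$ and $\avg_j\bar v_j\bar v_j'$, let $\Sigma_F$ and $\Sigma_\Lambda$ be those belonging to $f$ and $\lambda_{k^*}$. Let $\hat O$ contain orthonormal eigenvectors of $\Sigma_F^{1/2}\Sigma_\Lambda\Sigma_F^{1/2}$, ordered by decreasing eigenvalue. With $\hat A=\Sigma_F^{-1/2}\hat O$, return $\hat F=\bar F\hat A$ and $\hat\Lambda_k=\bar\Lambda_k(\hat A^{-1})'$.
\end{enumerate}
If a step is undefined, the output is zero. Three comments explain the construction.
\begin{itemize}
\item[(i)] The product in \eqref{eq:W} is linear in each cell's score. Its expectation is therefore the same product with the mean scores inserted, however the densities vary across cells. At $V=V^0$, this expectation acts on smooth functions almost exactly as a multiple of the point mass at $u_a^0$.
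\item[(ii)] The multiple is known only approximately. This is harmless for a score with mean zero. In $\Xi_a$, the products remove its effect on the normalization.
\item[(iii)] Formula \eqref{eq:W} adapts deconvolution kernels (Stefanski and Carroll, 1990) and flat-top kernels (Politis and Romano, 1999). Related corrections appear in Wang et al.\ (2012) for quantile regression with measurement error, and in Zhou and Li (2019) for Gaussian means. Step 4 uses the averaging of Polyak and Juditsky (1992). Step 5 is the normalization of Park and Oh (2025), applied to corrected second moments.
\end{itemize}

\section{Theoretical properties of the proposed estimators}

\subsection{Convergence rate and its optimality}

For $\beta>0$, the $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older constant, with exponent $\beta+1-\lceil\beta\rceil$, of the highest of them. For $\beta=0$ it is the supremum norm.

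\begin{assumption}\label{as:1}
There are constants $M\ge1$ and $M_y$, $y>0$, such that the following hold.
\begin{itemize}
\item[(a)] $\|\lambda_{k,i}^0\|\le M$ and $\|f_t^0\|\le M$.
\item[(b)] $F^{0\prime}F^0/T=I_r$ and $\sum_k\Lambda_k^{0\prime}\Lambda_k^0/N\succeq M^{-1}I_r$. The matrix $\Lambda_{k^*}^{0\prime}\Lambda_{k^*}^0/N$ is diagonal, and its successive diagonal elements decrease by at least $1/M$.
\item[(c)] The $X_{it}$ are independent.
\item[(d)] On each interval $[-y,y]$, the density $h_{it}$ of $X_{it}$ is at least $1/M_y$ and has $C^\beta$ norm at most $M_y$.
\end{itemize}
\end{assumption}

Let $\mathcal P_\beta$ be the class of these models, and put
\[
s=1+\beta,\qquad \gamma=\min(\beta,1).
\]
All limits are taken as $m\to\infty$ with $n\le m^\alpha$, where $\alpha$ is arbitrary but fixed. The estimator uses any fixed $\epsilon\in(0,\gamma/120]$ and any fixed $R$ that is large enough in terms of $M$, $K$, and $r$. In particular, one choice of $\epsilon$ serves all $\beta\ge1$.

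\begin{thm}[Convergence rate]\label{th:rate}
Let $\beta>0$, and let $\hat S$ be the diagonal matrix of signs of the diagonal of $\hat F'F^0$. Uniformly over $\mathcal P_\beta$,
\begin{align*}
\|\hat F-F^0\hat S\|/\sqrt T&=O_p\big\{N^{-1/2}+(T\log T)^{-s/2}\big\},\\
\|\hat\Lambda_k-\Lambda_k^0\hat S\|/\sqrt N&=O_p\big\{T^{-1/2}+(N\log N)^{-s/2}\big\},\qquad k=1,\ldots,K.
\end{align*}
\end{thm}

\begin{thm}[Lower bound]\label{th:lower}
Let $\beta\ge0$, and let the constants in Assumption~\ref{as:1} be large enough. For some $c>0$,
\[
\liminf\ \inf_{\tilde F}\ \sup_{P\in\mathcal P_\beta}
P\Big(\min_{A\in\R^{r\times r}}\frac{\|\tilde FA-F^0\|}{\sqrt T}
\ge c\big\{N^{-1/2}+(T\log T)^{-s/2}\big\}\Big)\ge\frac12,
\]
where the infimum is over all, possibly randomized, $T\times r$ estimators. The same holds for each $\Lambda_k^0$ with $N$ and $T$ exchanged.
\end{thm}

\begin{remark}
Theorem~\ref{th:rate} improves the factor rate in Theorem 1 of Park and Oh (2025) whenever $N/T\to\infty$, and the loading rate whenever $T/N\to\infty$. Their theorem needs neither smoothness nor a relation between $N$ and $T$. Theorem~\ref{th:lower} with $\beta=0$ shows that smoothness is essential for our gain: without it, their rate can be improved by at most a factor $\sqrt{\log m}$ when $n\le m^\alpha$. The larger of our two rates is of order $m^{-1/2}$, which agrees with Liu (2026).
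\end{remark}

\begin{remark}
The pooled strength condition in (b) follows Chen and Feng (2025), and no single $\Lambda_k^0$ needs to have full rank. The index $k^*$ enters only in Step 5. Without the condition on $k^*$, the proofs give the same rates and expansions for $\bar F$ and $\bar\Lambda_k$ up to an invertible matrix.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{th:lower} compares two mixtures of models. This method, and logarithmic gains of a similar kind, are familiar from the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).
\end{remark}

\subsection{Asymptotic distributions}

Let $\pi_{k,it}=\tau_k-\ind\{X_{it}\le\lambda_{k,i}^{0\prime}f_t^0\}$, and define
\begin{gather*}
\Psi_{N,t}=\frac1N\sum_{k,i}w_kh_{it}(\lambda_{k,i}^{0\prime}f_t^0)\lambda_{k,i}^0\lambda_{k,i}^{0\prime},\qquad
\Phi_{T,k,i}=\frac1T\sum_th_{it}(\lambda_{k,i}^{0\prime}f_t^0)f_t^0f_t^{0\prime},\\
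\Omega_N=\sum_{k,k'}w_kw_{k'}\{\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\}\,\Lambda_k^{0\prime}\Lambda_{k'}^0/N .
\end{gather*}

\begin{thm}[Asymptotic distributions]\label{th:clt}
Let $\beta>0$. Uniformly over $\mathcal P_\beta$,
\begin{align}
\max_t\Big\|\hat S\hat f_t-f_t^0-\Psi_{N,t}^{-1}\frac1N\sum_{k,i}w_k\lambda_{k,i}^0\pi_{k,it}\Big\|
&=O_p\Big\{\frac{m^{-\epsilon/2}}{\sqrt N}+(T\log T)^{-s/2}\Big\},\label{eq:expF}\\
\max_{k,i}\Big\|\hat S\hat\lambda_{k,i}-\lambda_{k,i}^0-\Phi_{T,k,i}^{-1}\frac1T\sum_tf_t^0\pi_{k,it}\Big\|
&=O_p\Big\{\frac{m^{-\epsilon/2}}{\sqrt T}+(N\log N)^{-s/2}\Big\}.\label{eq:expL}
\end{align}
Consequently, for each $t$, $k$, and $i$,
\begin{align*}
\sqrt N\,\Omega_N^{-1/2}\Psi_{N,t}(\hat S\hat f_t-f_t^0)&\xrightarrow{d}\mathcal N(0,I_r)
&&\text{if }N=o\{(T\log T)^s\},\\
\sqrt T\,\Phi_{T,k,i}(\hat S\hat\lambda_{k,i}-\lambda_{k,i}^0)&\xrightarrow{d}\mathcal N\big(0,\tau_k(1-\tau_k)I_r\big)
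&&\text{if }T=o\{(N\log N)^s\}.
\end{align*}
\end{thm}

\begin{thm}[Necessity]\label{th:nec}
Let the class be as in Theorem~\ref{th:lower}. If $N/(T\log T)^s\not\to0$, no estimator makes the left side of \eqref{eq:expF} $o_p(N^{-1/2})$ uniformly over $\mathcal P_\beta$. If $T/(N\log N)^s\not\to0$, no estimator makes the left side of \eqref{eq:expL} $o_p(T^{-1/2})$ uniformly over $\mathcal P_\beta$.
\end{thm}

\begin{remark}
The linear terms in \eqref{eq:expF} and \eqref{eq:expL} are those of quantile regressions on the true loadings and the true factors. When the matrices above converge, the limit laws are those in Theorem 2 of Park and Oh (2025). Their assumptions imply ours with $\beta=9$, because their kernel order exceeds six. Even for $N\asymp T$, Theorem~\ref{th:clt} reduces the smoothness requirement to any $\beta>0$.
\end{remark}

\begin{remark}
The usual condition $N=o(T^2)$ is thus not the boundary for this model. For $\beta\ge1$ it is unnecessary. For $\beta<1$ it is not enough for any estimator to have the oracle expansion.
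\end{remark}

\section{Concluding remarks}

We have found the minimax rates for the factors and the loadings of DAFM, and the exact growth conditions under which either side can be estimated as if the other were known. These results concern a new estimator, and we make no corresponding claim for the minimizer of the composite loss.

Several questions remain. First, our tuning constants were chosen for the proofs, and we have not studied finite-sample performance. Second, Step 2 uses a global minimizer, as the existing theory of DAFM does, although any initial value that is computed from $\mathcal B_0$ and satisfies Lemma~\ref{le:pilot} would suffice. Finally, \eqref{eq:W} relies on independence, and the optimal rates under dependent errors are not addressed here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ando, T. and Bai, J. (2020). Quantile co-movement in financial markets: A panel quantile model with unobserved heterogeneity. \emph{J. Amer. Statist. Assoc.}, 115, 266--279.

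Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica}, 71, 135--171.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 1012--1041.

Chen, L., Dolado, J. J., and Gonzalo, J. (2021). Quantile factor models. \emph{Econometrica}, 89, 875--910.

Chen, S. and Feng, J. (2025). Universal factor models. arXiv:2501.15761.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

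He, Y., Kong, X.-B., Yu, L., and Zhang, X. (2020). Quantile factor analysis for large-dimensional time series with statistical guarantee. arXiv:2006.08214.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 221--253.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Park, S. and Oh, H.-S. (2025). A data-adaptive factor model using composite quantile approach. arXiv:2510.00558.

Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. \emph{J. Multivariate Anal.}, 68, 1--25.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 838--855.

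Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. \emph{Statistics}, 21, 169--184.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, H. J., Stefanski, L. A., and Zhu, Z. (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. \emph{Biometrika}, 99, 405--421.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.
\par}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proof of Theorems \ref{th:rate} and \ref{th:clt}}

Throughout, $m$ is large. The constants $c$, $C$, and those in $O(\cdot)$ depend only on the fixed quantities in the model and the algorithm. We use the notation
\[
b=(m\log m)^{-1/2},\quad \omega=m^{-10\epsilon},\quad
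\varrho=m^{-\epsilon/2}n^{-1/2}+b^s,\quad \langle y\rangle=1+\|y\| .
\]
Note that $\omega\ge m^{-\gamma/12}$ and $n_0\ge cm^{0.95}$. For $e=(e_j)_{j\le m}$, which we identify with a matrix shaped like $V$, let $\|e\|_\infty=\max_j\|e_j\|$ and $\|e\|_2^2=\avg_j\|e_j\|^2$.

The letter $q$ denotes an arbitrarily large fixed exponent, on which constants may also depend. A bound holds \emph{with high probability} (w.h.p.) if it fails with probability $O(m^{-q})$ for every $q$. Polynomially many such bounds hold simultaneously. Besides the inequalities of Hoeffding and Bernstein, we use Rosenthal's inequality for independent centered variables,
\[
\Big\|\sum_iY_i\Big\|_{L^q}\le C\Big(\sum_i\E Y_i^2\Big)^{1/2}+C\Big(\sum_i\E|Y_i|^q\Big)^{1/q},\qquad q\ge2 .
\]
If $(x,v)$ and $(\tilde x,\tilde v)$ are bounded and at most $\theta$ apart, then
\begin{equation}\label{eq:bracket}
\|\psi_{aj}(x,v)-\psi_{aj}(\tilde x,\tilde v)\|\le C\theta+C\sum_k\ind\{|X_{aj}-\tilde x'E_k\tilde v|\le C\theta\},
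\end{equation}
and the same holds for $\phi_{aj}$. For bounded $\theta$, the right side has first and second moments $O(\theta)$.

A \emph{representation} of the truth is a pair $(U^0(A^{-1})',V^0A)$ with $\|A\|+\|A^{-1}\|\le C$. It is \emph{admissible} if all its vectors $u_a$ and $v_j$ have norm at most $R-1$. Once a representation is fixed, we denote it by $(U^0,V^0)$ again. The means $\bar\psi_{aj}=\E\psi_{aj}$ and $\bar\phi_{aj}=\E\phi_{aj}$ have bounded $C^s$ norms on bounded sets and vanish at $(u_a^0,v_j^0)$. If $h_{k,aj}$ is the density of $X_{aj}$ at its $\tau_k$-quantile, their derivatives at that point are
\begin{gather*}
J_{aj}=\partial_x\bar\psi_{aj}=\sum_kw_kh_{k,aj}E_kv_j^0v_j^{0\prime}E_k',\qquad
D_{aj}=\partial_v\bar\phi_{aj}=\sum_kw_kh_{k,aj}E_k'u_a^0u_a^{0\prime}E_k,\\
G_{aj}=\partial_x\bar\phi_{aj}=(\partial_v\bar\psi_{aj})'=\sum_kw_kh_{k,aj}E_k'u_a^0v_j^{0\prime}E_k' .
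\end{gather*}
By Assumption~\ref{as:1}, $J_a=\avg_jJ_{aj}$ and $D_j=\avg_aD_{aj}$ have eigenvalues in $[c,C]$. Define
\begin{gather*}
\xi_{aj}=\phi_{aj}(u_a^0,v_j^0),\qquad \eo_j=-D_j^{-1}\avg_a\xi_{aj},\qquad
\Delta_a^I(e)=-J_a^{-1}\avg_{l\in I}G_{al}'e_l,\\
(H_ae)_j=D_{aj}e_j+G_{aj}\Delta_a^{\{1,\ldots,m\}}(e),\qquad H=\avg_aH_a .
\end{gather*}
Under a change of representation, the oracle error $\eo$ becomes $\eo A$.

Let $\mathcal U=\bigcup_{\ell>B_0}\mathcal B_\ell$. Its complement has $O(m^{-4\epsilon}n)$ rows. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963), so w.h.p.\ the random splits have the following properties.
\begin{itemize}
\item[(S1)] $\avg_{l\in I}J_{al}=J_a+O(\omega)$ for all $a$ and all $I\in\{I_0,\ldots,I_Q,I_+\}$, also after one element of $I$ is deleted.
\item[(S2)] In every batch, the averages of $u_a^0u_a^{0\prime}$, $D_{aj}$, $G_{aj}J_a^{-1}G_{al}'$, and $u_a^0\otimes J_a^{-1}G_{al}'$ are within $O(\omega)$ of their averages over all rows.
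\item[(S3)] $\avg_{a\in\mathcal U}u_a^0u_a^{0\prime}=\avg_au_a^0u_a^{0\prime}+O(\varrho)$.
\end{itemize}
For (S3), apply the inequality to the complement of $\mathcal U$. These properties pass from the original representation to all others. We condition on such splits from now on.

\medskip
In Lemmas \ref{le:kernel}--\ref{le:row}, we fix an admissible representation and a row $a$, whose index we usually omit. We also fix a nonrandom $V=V^0+e$ with $\delta=\|e\|_\infty\le m^{-1/12}$. The set $I$ is one of $I_1,\ldots,I_Q$ or $I_+\setminus\{j\}$, so $b_I\asymp b$. For a family $\mathbf p=(p_l)_{l\in I}$ of vectors, let $z_l=\mathrm i\zeta'p_l/(|I|b_I)$ and
\[
\mathcal A(\zeta;\mathbf p)=\prod_{l\in I}(1+z_l)\exp(-z_l),\qquad
\mathcal K(y;\mathbf p)=\frac1{(2\pi)^d}\int\chi(\zeta)\mathcal A(\zeta;\mathbf p)\exp(\mathrm i\zeta'y)\,d\zeta .
\]
Put $\hat Z(x)=\avg_{l\in I}\psi_l(x,v_l)$ and $Z^e=\E\hat Z$. By \eqref{eq:W} and independence,
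\begin{equation}\label{eq:WK}
\begin{aligned}
W(x)&=b_I^{-d}\,\mathcal K\big(\hat Z(x)/b_I;(\psi_l(x,v_l))_l\big),\\
\E W(x)&=b_I^{-d}\,\mathcal K\big(Z^e(x)/b_I;(\bar\psi_l(x,v_l))_l\big).
\end{aligned}
\end{equation}
We write $\nu(g)=\det J\int_{\mathcal X}gW\,dx$.

\begin{lemma}\label{le:kernel}
Suppose that all members of $\mathbf p$ and $\tilde{\mathbf p}$ have norm at most $\theta\le R\sum_kw_k$. Then $\exp(2L\theta^2)\le m^{\epsilon/2}$, $\int\mathcal K(y;\mathbf p)\,dy=1$, and
\begin{align*}
|\mathcal K(y;\mathbf p)|+\|\nabla_y\mathcal K(y;\mathbf p)\|&\le C\exp(2L\theta^2)\langle y\rangle^{-q},\\
|\mathcal K(y;\mathbf p)-\mathcal K(y;\tilde{\mathbf p})|&\le CL\theta\exp(2L\theta^2)\langle y\rangle^{-q}\avg_{l\in I}\|p_l-\tilde p_l\| .
\end{align*}
\end{lemma}

\begin{proof}
The first claim follows from the choice of $L$. The second follows from Fourier inversion, since $\chi(0)\mathcal A(0;\mathbf p)=1$. For complex $z$ we have $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$. Hence, even for complex $\zeta$ and $\mathbf p$,
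\begin{equation}\label{eq:A}
|\mathcal A(\zeta;\mathbf p)|\le\exp\Big(\sum_l|z_l|^2/2\Big)\le\exp(2L\theta^2)\qquad\text{if }\|\zeta\|\le2 .
\end{equation}
Also $|z_l|\le2\theta/(|I|b_I)\le1$, and the derivative of $(1+z)\exp(-z)$ is $-z\exp(-z)$. Differentiating along the segment from $\mathbf p$ to $\tilde{\mathbf p}$ gives
\[
|\mathcal A(\zeta;\mathbf p)-\mathcal A(\zeta;\tilde{\mathbf p})|\le CL\theta\exp(2L\theta^2)\avg_l\|p_l-\tilde p_l\| .
\]
By Cauchy's estimates, both bounds hold up to constants for all $\zeta$-derivatives on the real unit ball. Integration by parts completes the proof.
\end{proof}

\begin{lemma}\label{le:bias}
We have $\E\nu(1)=1+O(\omega)$. If $g(x,v)$ is nonrandom, has bounded $C^s$ norm on bounded sets, and vanishes at $(u^0,v_j^0)$, then
\[
\E\nu\big(g(\cdot,v_j)\big)=\partial_xg\,\Delta^I(e)+\partial_vg\,e_j+O(\omega\delta+b^s),
\]
where the derivatives are taken at $(u^0,v_j^0)$.
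\end{lemma}

\begin{proof}
\emph{Change of variables.} By (S1) and the density bounds, $\nabla Z^e$ is symmetric with eigenvalues in $[c,C]$ on $\mathcal X$. Thus $Z^e$ is the gradient of a strongly convex function. It is bi-Lipschitz, and its image contains a ball of radius $c$ around $Z^e(u^0)=O(\delta)$. Its inverse $x^e(z)$ is therefore defined for $\|z\|\le m^{-1/4}$, and
\[
\|x^e(z)-u^0\|\le C(\|z\|+\delta),\qquad \|x^e(z)-x^0(z)\|\le C\delta .
\]
Here $x^0$ is the inverse for $e=0$. By \eqref{eq:WK} and Lemma~\ref{le:kernel}, the region $\|Z^e(x)\|>m^{-1/4}$ contributes $O(m^{-q})$ to the expectations. Let $\mathcal Y=\{y:\|b_Iy\|\le m^{-1/4}\}$, and write $x^e=x^e(b_Iy)$. Then
\[
\E\nu\big(g(\cdot,v_j)\big)=\int_{\mathcal Y}g(x^e,v_j)k^e(y)\,dy+O(m^{-q}),\quad
k^e(y)=\frac{\det J}{\det\nabla Z^e(x^e)}\,\mathcal K\big(y;(\bar\psi_l(x^e,v_l))_l\big),
\]
and likewise with $g$ replaced by 1. On $\mathcal Y$, Lemma~\ref{le:kernel} applies with $\theta=Cm^{-1/12}$, for which $L\theta=O(1)$. The first derivatives of $\bar\psi_l$ are $\gamma$-H\"older, so
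\begin{equation}\label{eq:k}
|k^e(y)-\mathcal K(y;\mathbf 0)|\le C\omega\langle y\rangle^{-q},\qquad
|k^e(y)-k^0(y)|\le C\delta^\gamma\langle y\rangle^{-q}.
\end{equation}
The first bound gives $\E\nu(1)=1+O(\omega)$.

\emph{Dependence on $e$.} Applying the mean value theorem to $Z^e(x^e)=Z^0(x^0)$ gives $x^e-x^0=\Delta^I(e)+O(\omega\delta)$. Hence
\[
g(x^e,v_j)-g(x^0,v_j^0)=\partial_xg\,\Delta^I(e)+\partial_vg\,e_j+O(\omega\delta),
\]
while $|g(x^0,v_j^0)|\le Cb\|y\|$. By \eqref{eq:k},
\[
\int_{\mathcal Y}g(x^e,v_j)k^e\,dy-\int_{\mathcal Y}g(x^0,v_j^0)k^0\,dy
=\partial_xg\,\Delta^I(e)+\partial_vg\,e_j+O(\omega\delta+b\delta^\gamma).
\]
If $\gamma=1$, then $b\delta^\gamma\le\omega\delta$. If $\gamma<1$, then $b\delta^\gamma\le b^{1+\gamma}+\delta^{1+\gamma}\le b^s+\omega\delta$. It remains to show that the second integral is $O(b^s)$.

\emph{Cancellation at $e=0$.} By the inverse function theorem, $x^0(\cdot)$ has bounded $C^s$ norm. The functions $g(x^0(z),v_j^0)$ and $\bar\psi_l(x^0(z),v_l^0)$ are therefore $C^s$, and they vanish at $z=0$. The ratio of determinants is $C^\beta$. Multiplying Taylor expansions gives
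\[
\frac{g(x^0(z),v_j^0)\det J}{\det\nabla Z^0(x^0(z))}=P(z)+O(\|z\|^s),\qquad
\bar\psi_l(x^0(z),v_l^0)=p_l(z)+O(\|z\|^s),
\]
where $P$ and $p_l$ are polynomials of bounded degree, with bounded coefficients and no constant term. The remainder $O(\|z\|^\beta)$ of the ratio is small enough because it is multiplied by $g=O(\|z\|)$. By Lemma~\ref{le:kernel}, the integral equals, up to $O(b^s)$,
\begin{equation}\label{eq:osc}
\frac1{(2\pi)^d}\int_{\mathcal Y}\int\chi(\zeta)\mathcal G(\zeta,b_Iy)\exp(\mathrm i\zeta'y)\,d\zeta\,dy,\qquad
\mathcal G(\zeta,z)=P(z)\mathcal A(\zeta;\mathbf p(z)).
\end{equation}
The function $\mathcal G$ is entire. By \eqref{eq:A}, it is bounded for complex $\|\zeta\|\le2$ and $\|z\|\le L^{-1/2}$. For such $\zeta$ and for $\|z\|\le m^{-1/4}$, Cauchy's estimates give
\[
\mathcal G(\zeta,z)=\sum_{1\le|\mathbf k|\le\lceil s\rceil}\mathcal G_{\mathbf k}(\zeta)z^{\mathbf k}+O\big\{(\sqrt L\|z\|)^{s+1}\big\},\qquad
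\mathcal G_{\mathbf k}=O(L^{|\mathbf k|/2}).
\]
The remainder is analytic in $\zeta$. Integrating by parts as in Lemma~\ref{le:kernel}, we see that it contributes $O\{(\sqrt Lb)^{s+1}\}=O(m^{-(s+1)/2})=O(b^s)$ to \eqref{eq:osc}.

In the other terms, we may replace $\mathcal Y$ by $\R^d$ at a cost of $O(m^{-q})$. By Fourier inversion, the term with index $\mathbf k$ then becomes a multiple of $\partial^{\mathbf k}(\chi\mathcal G_{\mathbf k})(0)=\partial^{\mathbf k}\mathcal G_{\mathbf k}(0)$. In the power series of $\mathcal A$, each factor $\zeta$ comes with a factor $p_l(z)$. Since $p_l(0)=0$ and $P(0)=0$, the coefficient $\mathcal G_{\mathbf k}$ is a polynomial of degree less than $|\mathbf k|$. All these terms therefore vanish.
\end{proof}

\begin{lemma}\label{le:var}
Let $x^*=x^e(0)=u^0+O(\delta)$. For $x=x^*+b_Iy\in\mathcal X$,
\[
\|W(x)\|_{L^q}\le Cm^\epsilon b^{-d}\langle y\rangle^{-q}.
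\]
Moreover, $\|\nu(1)-1\|_{L^2}\le Cm^{-4\epsilon}$.
\end{lemma}

\begin{proof}
Since $\|Z^e(x)\|\ge cb_I\|y\|$, we have
\[
\langle y\rangle\le C\langle\hat Z(x)/b_I\rangle\,\langle\{\hat Z(x)-Z^e(x)\}/b_I\rangle .
\]
By Hoeffding's inequality, every $L^q$ norm of the last factor is $O(\sqrt L)$. The first claim now follows from \eqref{eq:WK} and Lemma~\ref{le:kernel}.

For all $x=x^*+b_Iy\in\R^d$, define
\[
W^*(x)=b_I^{-d}\,\mathcal K\big(\hat Z(x^*)/b_I+Jy;(\psi_l(x^*,v_l))_l\big).
\]
It satisfies the same moment bound, and $\int_{\R^d}W^*\,dx=1/\det J$ exactly. For $x\in\mathcal X$, \eqref{eq:bracket} gives $\|\psi_l(x,v_l)-\psi_l(x^*,v_l)\|_{L^2}\le C\sqrt{b\|y\|}$. Bounding the mean and the variance separately, we obtain
\[
\big\|\{\hat Z(x)-\hat Z(x^*)\}/b_I-Jy\big\|_{L^2}
\le C\{\omega+(b\|y\|)^\gamma\}\|y\|+C\sqrt{Lb\|y\|}\le C\omega\langle y\rangle^2 .
\]
Lemma~\ref{le:kernel} then gives $\|W(x)-W^*(x)\|_{L^2}\le Cm^\epsilon b^{-d}\omega\langle y\rangle^2$. The geometric mean of this bound and the moment bounds is $Cm^{-4\epsilon}b^{-d}\langle y\rangle^{1-q/2}$. Integrate it over $\mathcal X$ by Minkowski's inequality. The integral of $W^*$ outside $\mathcal X$ has $L^2$ norm $O(m^{-q})$, and the second claim follows.
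\end{proof}

\begin{lemma}\label{le:row}
With $\Delta=\Delta_a^{I_1}(e)$,
\begin{gather*}
\E\Gamma_{aj}=(H_ae)_j+O(\omega\delta+b^s),\qquad
\|\Gamma_{aj}-\xi_{aj}\|_{L^2}\le Cm^{-4\epsilon},\qquad
\|\Gamma_{aj}\|_{L^q}\le Cm^\epsilon,\\
\E\Xi_a=u_a^0u_a^{0\prime}+u_a^0\Delta'+\Delta u_a^{0\prime}+O(\omega\delta+b^s+n^{-1}),\qquad
\|\Xi_a-u_a^0u_a^{0\prime}\|_{L^2}\le Cm^{-4\epsilon}.
\end{gather*}
\end{lemma}

\begin{proof}
We first consider the Jacobian factor. Hoeffding's inequality on a net of mesh $1/m$, together with \eqref{eq:bracket}, shows that w.h.p.
\[
\sup_{\|x\|\le R+1}\|\tilde Z(x)-\E\tilde Z(x)\|\le Cm^{-1/4}\sqrt{\log m}.
\]
By (S1), $\E\tilde Z$ is bi-Lipschitz. Since $\E\tilde Z(u^0)=O(\delta)$, we get $\tilde x=u^0+O(m^{-1/12})$ and then $\hat J=J+O(\omega)$. Thus $\mu=\hat c\,\nu$, where $\hat c$ depends only on the cells in $\tilde I$, always lies in $[0,C\log m]$, and equals $1+O(\omega)$ w.h.p. In particular, $\|\hat c-1\|_{L^q}\le C\omega$.

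In $\Gamma_{aj}$, the three objects $\hat c$, $W$, and $X_{aj}$ are independent. The formula for the mean follows from Lemma~\ref{le:bias} with $g=\bar\phi_{aj}$, because $I_+\setminus\{j\}$ omits only $O(\sqrt m)$ columns. The $L^q$ bound follows from Lemma~\ref{le:var}. The same lemma and \eqref{eq:bracket} give
\begin{align*}
\|\Gamma_{aj}-\xi_{aj}\|_{L^2}
&\le C\int_{\mathcal X}(\|x-u^0\|+\delta)^{1/2}\|W(x)\|_{L^2}\,dx+C\|\hat c\,\nu(1)-1\|_{L^2}\\
&\le Cm^\epsilon(\delta+b)^{1/2}+Cm^{-4\epsilon}\le Cm^{-4\epsilon}.
\end{align*}

Next, let $g(x)=xx'-u^0u^{0\prime}$ and $Y_\kappa=1-\mu_\kappa(1)$. Telescoping gives
\[
\Xi_a-u^0u^{0\prime}=\sum_{\kappa=1}^Q\mu_\kappa(g)\prod_{\iota<\kappa}Y_\iota-u^0u^{0\prime}\prod_{\kappa=1}^QY_\kappa .
\]
Given their common factor $\hat c$, the measures $\mu_\kappa=\hat c\,\nu_\kappa$ are independent. The conditional mean of $Y_\kappa$ is $O(|\hat c-1|+\omega)$, and its conditional $L^2$ norm is $O(|\hat c-1|+m^{-4\epsilon})$. Also $\|\nu_\kappa(g)\|_{L^2}\le Cm^\epsilon(\delta+b)\le Cm^{-4\epsilon}$. This proves the $L^2$ bound. For the mean, Lemma~\ref{le:bias} evaluates the term $\kappa=1$. The terms with $\kappa\ge2$ have mean $O\{\omega(\delta+b^s)\}$, and the last product has mean $O(\omega^Q)=O(n^{-1})$.
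\end{proof}

\begin{lemma}\label{le:pilot}
W.h.p., there is a matrix $A$, depending on the data only through $\mathcal B_0$, that defines an admissible representation and satisfies
\[
\|V^{(1)}-V^0A\|_\infty\le Cm^{-1/10},\qquad V^{(1)\prime}(V^{(1)}-V^0A)=0 .
\]
\end{lemma}

\begin{proof}
Subtract from each check loss its value at the true quantile $y_0$. At a bounded fitted value $y$, the difference is bounded and Lipschitz in $y$. Its mean is $\int_{y_0}^y\{P(X_{aj}\le z)-\tau_k\}\,dz\ge c(y-y_0)^2$. The parameter set in Step 2 has a net of mesh $1/m$ whose log-cardinality is $O\{(n_0+m)\log m\}$. By Hoeffding's inequality, the average loss is w.h.p.\ uniformly within $C\{(n_0^{-1}+m^{-1})\log m\}^{1/2}=o(m^{-2/5})$ of its mean. Let $U_\circ$ be the part of $U^0$ in $\mathcal B_0$. Since the truth is feasible,
\[
\|\check U\check V'-U_\circ V^{0\prime}\|\le m^{-1/5}\sqrt{n_0m}.
\]
By (S2), the $r$th singular value of $\check U\check V'$ is at least $\sqrt{n_0m}/(2M)$. Both matrices have bounded rows, so the smallest singular values of $\check U/\sqrt{n_0}$ and $\check V/\sqrt m$ are bounded below. Put $A_1=V^{0\prime}\check V(\check V'\check V)^{-1}$. Then $A_1$ is bounded and $\|\check U-U_\circ A_1\|\le Cm^{-1/5}\sqrt{n_0}$, which shows that $A_1^{-1}$ is bounded too. The bounds on $A_1$ and $A_1^{-1}$ depend only on $M$, $K$, and $r$. We take $R$ so large that all vectors of the representation $(U^0A_1,V^\dagger)$, with $V^\dagger=V^0(A_1^{-1})'$, have norm at most $R-2$.

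In the second minimization, replacing $\check U$ by $U_\circ A_1$ changes the average loss of any column by $O(m^{-1/5})$. After this replacement, the loss at $v$ equals the loss with regressors $U_\circ$ at $A_1v$, where $A_1$ acts on each block. By a net in fixed dimension and (S2), that loss is w.h.p.\ at least $c\|A_1v-v_j^0\|^2-C\sqrt{\log m/n_0}$, uniformly in $j$ and in bounded $A_1v$. It is zero at $v=v_j^\dagger$. Hence $\|V^{(1)}-V^\dagger\|_\infty\le Cm^{-1/10}$. Finally, $A_2=(V^{(1)\prime}V^\dagger)^{-1}V^{(1)\prime}V^{(1)}$ equals $I_r+O(m^{-1/10})$, and $A=(A_1^{-1})'A_2$ has the stated properties.
\end{proof}

\begin{lemma}\label{le:short}
With probability $1-O(m^{-\epsilon})$, we have $\|\bar VA^{-1}-V^0-\eo\|_\infty\le C\varrho$. On the same event, $\bar\Xi$ and $\avg_j\bar v_j\bar v_j'$ are within $C\varrho$ of the true values of $\avg_au_au_a'$ and $\avg_jv_jv_j'$ in the representation defined by $A$.
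\end{lemma}

\begin{proof}
Condition on the data in $\mathcal B_0$ and use the representation from Lemma~\ref{le:pilot}. The errors $e^{(\ell)}=V^{(\ell)}-V^0$ all lie in $\mathcal E=\{e:\Pi e=e\}$.

\emph{Contraction.} The operator $H$ is symmetric, and completing the square gives
\[
\avg_je_j'(H_ae)_j=\min_x\ \avg_j\sum_kw_kh_{k,aj}\big(u_a^{0\prime}E_ke_j+x'E_kv_j^0\big)^2 .
\]
Let $P_0$ be the projection onto the columns of $V^0$. Averaging over $a$, we obtain
\[
\avg_je_j'(He)_j\ge\frac c{nm}\min_Y\|U^0e'+YV^{0\prime}\|^2
=\frac c{nm}\|U^0e'(I-P_0)\|^2\ge c\|(I-P_0)e\|_2^2 .
\]
Since $\|\Pi-(I-P_0)\|\to0$, the restriction of $\Pi H$ to $\mathcal E$ is symmetric with spectrum in $[c,C]$.

Call a linear map \emph{averaging} if each of its components has the form $\avg_lM_le_l$ with uniformly bounded coefficients $M_l$. Such a map is bounded from $\|\cdot\|_2$ to $\|\cdot\|_\infty$. With $(De)_j=D_je_j$, the maps $I-\Pi$, $H-D$, and $\Pi H-D$ are averaging. For $e\in\mathcal E$, it follows that
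\[
\|e-\eta\Pi He\|_2\le(1-c\eta)\|e\|_2,\qquad
\|e-\eta\Pi He\|_\infty\le(1-c\eta)\|e\|_\infty+C\eta\|e\|_2 .
\]
Let $\|e\|_*=\|e\|_\infty+C_*\|e\|_2$ with $C_*$ large. This norm is equivalent to $\|\cdot\|_\infty$, and on $\mathcal E$,
\begin{equation}\label{eq:contr}
\|e-\eta\Pi He\|_*\le(1-c\eta)\|e\|_*,\qquad\text{and hence}\qquad \|e\|_\infty\le C\|\Pi He\|_\infty .
\end{equation}

\emph{The iterates.} Given the earlier batches, $V^{(\ell)}$ is fixed and the rows in $\mathcal B_\ell$ are independent. Suppose that $\|e^{(\ell)}\|_\infty\le m^{-1/12}$. By Lemma~\ref{le:row} and Rosenthal's inequality with $q\ge4$, the centered batch average of $\Gamma_{aj}-\xi_{aj}$ has $L^q$ norm at most
\[
C\big(m^{-4\epsilon}n_0^{-1/2}+m^\epsilon n_0^{1/q-1}\big)\le Cm^{-\epsilon}n^{-1/2}.
\]
It is therefore at most $\varrho$ w.h.p. Let $\xi^{(\ell)}_j=\avg_{a\in\mathcal B_\ell}\xi_{aj}$. By Lemma~\ref{le:row} and (S2), w.h.p.
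\begin{equation}\label{eq:rec}
e^{(\ell+1)}=e^{(\ell)}-\eta\Pi\big\{He^{(\ell)}+\xi^{(\ell)}+O(\omega\|e^{(\ell)}\|_\infty+\varrho)\big\},
\end{equation}
with the remainder measured in $\|\cdot\|_\infty$. Put $\sigma=m^{4\epsilon}n^{-1/2}+b^s$. Hoeffding's inequality gives $\|\xi^{(\ell)}\|_\infty\le\sigma$ w.h.p. By \eqref{eq:contr} and induction, w.h.p.
\[
\|e^{(\ell)}\|_\infty\le C\big\{(1-c\eta/2)^{\ell-1}m^{-1/10}+\sigma\big\}\le m^{-1/12},\qquad \ell\le B+1 .
\]
Since $\eta B_0\ge m^\epsilon$, we have $\|e^{(\ell)}\|_\infty\le C\sigma$ for $\ell>B_0$.

\emph{Averaging.} Let $\bar e=\bar V-V^0$ and $\bar\xi_j=\avg_{a\in\mathcal U}\xi_{aj}$. Averaging \eqref{eq:rec} over $B_0<\ell\le B$ gives
\[
\Pi H\bar e=-\Pi\bar\xi+O\{\sigma/(\eta B)+\omega\sigma+\varrho\}=-\Pi\bar\xi+O(\varrho).
\]
Put $\tilde e=-D^{-1}\bar\xi$. The $\xi_{aj}$ are independent, bounded, and centered. Thus any fixed averaging map sends $\bar\xi$ and $\tilde e$ to $O\{\sqrt{\log m/(nm)}\}=O(\varrho)$ w.h.p. This gives $\Pi\tilde e=\tilde e+O(\varrho)$ and $\Pi H\Pi\tilde e=-\Pi\bar\xi+O(\varrho)$. Applying \eqref{eq:contr} to $\bar e-\Pi\tilde e$ yields $\bar e=\tilde e+O(\varrho)$.

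In the original representation, $\tilde e_j-\eo_j$ is a linear combination of the $\xi_{aj}$ with nonrandom coefficients whose squares sum to $O(m^{-4\epsilon}/n)$. Unconditionally, it is therefore $O(\varrho)$ w.h.p. This proves the first claim.

\emph{Second moments.} We have shown that fixed averaging maps send $\bar e$ to $O(\varrho)$. Since also $\|\bar e\|_\infty^2=O(\sigma^2)=O(\varrho)$, the claim for $\avg_j\bar v_j\bar v_j'$ follows. By Lemma~\ref{le:row}, (S2), and (S3), the average of the conditional means of the terms in $\bar\Xi$ is
\[
\avg_au_a^0u_a^{0\prime}+\avg_a\big\{u_a^0\Delta_a^{I_1}(\bar e)'+\Delta_a^{I_1}(\bar e)u_a^{0\prime}\big\}+O(\omega\sigma+\varrho).
\]
The middle term is an averaging map applied to $\bar e$, so it is $O(\varrho)$. Multiply each conditionally centered term by $\ind\{\|e^{(\ell)}\|_\infty\le m^{-1/12}\}$, which w.h.p.\ changes nothing. The resulting terms are orthogonal, and their average has $L^2$ norm $O(m^{-4\epsilon}n^{-1/2})$. Chebyshev's inequality completes the proof.
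\end{proof}

\begin{lemma}\label{le:long}
Express $(\bar U,\bar V)$ in the original representation, that is, replace it by $(\bar UA',\bar VA^{-1})$. Let $x_a=u_a^0-J_a^{-1}\avg_j\psi_{aj}(u_a^0,v_j^0)$. With probability $1-O(m^{-\epsilon})$,
\[
\max_a\|\bar u_a-x_a\|\le Cm^{-(1+\epsilon)/2}.
\]
\end{lemma}

\begin{proof}
After the replacement, $\bar u_a$ still minimizes the loss of row $a$ given $\bar V$. Put $\theta_1=m^{-1/2}\log m$ and $\theta_2=m^{-(1+\epsilon)/2}$, so that $\varrho=O(\theta_2)$. Let $e^{[a]}$ be $\eo$ with the summands of row $a$ deleted, and let $v_j^{[a]}=v_j^0+e_j^{[a]}$. These vectors are independent of row $a$, and $\bar v_j=v_j^{[a]}+O(\theta_2)$ by Lemma~\ref{le:short}. By Hoeffding's inequality, w.h.p.
\[
\|e^{[a]}\|_\infty\le\theta_1,\qquad \avg_jG_{aj}'e_j^{[a]}=O(\theta_2),\qquad \|x_a-u_a^0\|\le\theta_1/2 .
\]
Condition on the other rows, and let $x$ belong to a net of mesh $1/m$ in the ball $\|x-u_a^0\|\le\theta_1$. The variables $\psi_{aj}(x,v_j^{[a]})-\psi_{aj}(u_a^0,v_j^0)$ are independent and bounded, with variances $O(\theta_1)$. Their average has mean
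\[
J_a(x-u_a^0)+\avg_jG_{aj}'e_j^{[a]}+O(\theta_1^{1+\gamma})=J_a(x-u_a^0)+O(\theta_2).
\]
By Bernstein's inequality, it is w.h.p.\ within $C\sqrt{\theta_1\log m/m}=O(\theta_2)$ of this mean. The same inequality shows that the right side of \eqref{eq:bracket}, with $(\tilde x,\tilde v)=(x,v_j^{[a]})$ and $\theta=C\theta_2$, has average $O(\theta_2)$ w.h.p. We may therefore pass from the net to the ball, and from $v_j^{[a]}$ to $\bar v_j$. This gives
\[
\avg_j\psi_{aj}(x,\bar v_j)=J_a(x-x_a)+O(\theta_2)\qquad\text{for all $a$ and all }\|x-u_a^0\|\le\theta_1 .
\]
The left side is a subgradient at $x$ of the convex average loss of row $a$. On a sphere $\|x-x_a\|=C\theta_2$ with $C$ large, its inner product with $x-x_a$ is positive. Hence no point outside this sphere is a minimizer.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:clt}:}
Write the representation of Lemma~\ref{le:pilot} as $F^0A_F$ and $\Lambda_k^0(A_F^{-1})'$. Let $\mathcal D=\Lambda_{k^*}^{0\prime}\Lambda_{k^*}^0/N$. By Lemma~\ref{le:short},
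\[
\Sigma_F=A_F'A_F+O(\varrho),\qquad \Sigma_\Lambda=A_F^{-1}\mathcal D(A_F^{-1})'+O(\varrho).
\]
The matrix $O_F=(A_F'A_F)^{1/2}A_F^{-1}$ is orthogonal, and $\Sigma_F^{1/2}\Sigma_\Lambda\Sigma_F^{1/2}=O_F\mathcal DO_F'+O(\varrho)$. The eigenvalues of $\mathcal D$ are separated, so $\hat O=O_FS+O(\varrho)$ for a diagonal sign matrix $S$. Hence $\hat A=A_F^{-1}S+O(\varrho)$, and $S=\hat S$ because $\hat F'F^0/T=S+o(1)$.

After multiplication by $\hat S$, the final column estimates are thus $v_j^0+\eo_j+O(\varrho)$, and the final row estimates are $x_a+O(m^{-(1+\epsilon)/2})$. Of the matrices $D_j$ and $J_a$, the one belonging to the factors is $\Psi_{N,t}$. The other is block diagonal with blocks $w_k\Phi_{T,k,i}$. This gives \eqref{eq:expF} and \eqref{eq:expL} in either orientation.

The sums $N^{-1/2}\sum_{k,i}w_k\lambda_{k,i}^0\pi_{k,it}$ and $T^{-1/2}\sum_tf_t^0\pi_{k,it}$ have covariance matrices $\Omega_N$ and $\tau_k(1-\tau_k)I_r$. The matrix with entries $\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}$ is positive definite, so $\Omega_N\succeq cI_r$ by Assumption~\ref{as:1}(b). Lyapunov's central limit theorem gives the normal limits. \qed

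\medskip
\noindent{\bf Proof of Theorem \ref{th:rate}:}
The linear terms in \eqref{eq:expF} and \eqref{eq:expL} have second moments $O(1/N)$ and $O(1/T)$. Average their squared norms over $t$ and over $i$, respectively, and apply Markov's inequality. \qed

\section{Proof of Theorems \ref{th:lower} and \ref{th:nec}}

In this section, the target $G$ is either $F^0$ or one of the $\Lambda_k^0$. We now let $m$ be its number of rows and $n$ the other dimension of the panel, so $n<m$ is allowed. We still have $\log n\asymp\log m$, and we index the cells by $a\le n$ and $j\le m$.

Partition the two index sets into groups $\mathcal R_1,\ldots,\mathcal R_r$ and $\mathcal C_1,\ldots,\mathcal C_r$ of nearly equal size. Let $\varkappa_{aj}=p-1$ if $(a,j)\in\mathcal R_p\times\mathcal C_p$ for some $p$, and let $\varkappa_{aj}=0$ otherwise. Choose $\mathcal J\subset\mathcal C_1$ with $\lfloor|\mathcal C_1|/2\rfloor$ elements. Let $z_k$ be the $\tau_k$-quantile of $\mathcal N(0,1)$. Fix a smooth bijection $g$ of $\R$ that has a positive derivative and equals $\exp$ on $[z_1-1,z_K+1]$. All the models below have $\tau_k$-quantiles
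\begin{equation}\label{eq:q}
\exp(z_k+\theta_a+\delta\sigma_j)+\varkappa_{aj},
\end{equation}
where $\max_a|\theta_a|\le m^{-1/4}$, $\delta\to0$, $\sigma_j=\pm1$ on $\mathcal J$, and $\sigma_j=0$ elsewhere. Let $V_\sigma$ be the $m\times r$ matrix with columns $(\exp(\delta\sigma_j))_j,\ind_{\mathcal C_2},\ldots,\ind_{\mathcal C_r}$, and let $P_\sigma$ be the projection onto its range.

\begin{lemma}\label{le:geom}
The array \eqref{eq:q} has a factorization satisfying Assumption~\ref{as:1}(a) and (b), in which $G=V_\sigma A$ with $A$ and $A^{-1}$ bounded. Moreover,
\[
\|P_\sigma-P_{\tilde\sigma}\|^2\ge c\delta^2\,\#\{j:\sigma_j\ne\tilde\sigma_j\}/m .
\]
\end{lemma}

\begin{proof}
The quantile \eqref{eq:q} is the inner product of row $j$ of $V_\sigma$ with the vector whose entries are $\exp(z_k+\theta_a)$ and $(p-1)\ind\{a\in\mathcal R_p\}$, $p=2,\ldots,r$. The scalar $\exp(z_k)$ can be attached to whichever side carries the loadings. Both sides have bounded entries, and their normalized Gram matrices converge to nonsingular limits. Normalization therefore multiplies them by bounded matrices with bounded inverses.

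The nonzero singular values of $\Lambda_{k^*}^0F^{0\prime}/\sqrt{NT}$ converge to the eigenvalues of
\[
\{\exp(z_{k^*})\mathbf 1\mathbf 1'+\operatorname{diag}(0,1,\ldots,r-1)\}/r .
\]
These are positive and distinct by strict interlacing, which gives the gaps in (b).

The squared distance from the first column of $V_{\tilde\sigma}$ to the range of $V_\sigma$ is at least $\min_x\sum_{j\in\mathcal C_1}\{\exp(\delta\tilde\sigma_j)-x\exp(\delta\sigma_j)\}^2$. Pair each $j\in\mathcal J$ with its own element of $\mathcal C_1\setminus\mathcal J$. The pair contributes
\[
\{\exp(\delta\tilde\sigma_j)-x\exp(\delta\sigma_j)\}^2+(1-x)^2\ge c\delta^2\ind\{\sigma_j\ne\tilde\sigma_j\}.
\]
The column has squared norm at most $2m$, and the last claim follows.
\end{proof}

\begin{lemma}\label{le:mix}
There are $\delta\asymp(m\log m)^{-s/2}$ and two priors on $\mathcal P_\beta$ with the following properties. They are supported on models of the form \eqref{eq:q} with $\sigma=\ind_{\mathcal J}$ and $\sigma=-\ind_{\mathcal J}$, respectively. The total variation distance between the two resulting laws of the panel tends to zero.
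\end{lemma}

\begin{proof}
Let $h=(8m\log n)^{-1/2}$ and $\delta=c_1h^s$. Take a smooth, compactly supported function $\chi_0$ that equals one near zero and whose translates $\chi_0(\cdot-z_k)$ have disjoint supports. For a phase $\varphi\in\R/2\pi\mathbb Z$, define
\[
\mathcal T_\varphi(y)=y+\delta\sum_k\chi_0(y-z_k)\cos\{(y-z_k)/h-\varphi\}.
\]
The added term has $C^s$ norm $O(c_1)$. For small $c_1$, the derivative of $\mathcal T_\varphi$ therefore lies in $[1/2,3/2]$.

Draw $\theta_a\sim\mathcal N(0,1/m)$ independently and, given these, draw $Y_{aj}\sim\mathcal N(\theta_a,1)$ independently. Put $\varphi_a=\theta_a/h$ under the first prior and $\varphi_a=\theta_a/h+\pi$ under the second, both modulo $2\pi$. Set
\[
X_{aj}=\varkappa_{aj}+
\begin{cases}
g(\mathcal T_{\varphi_a}(Y_{aj})),&j\in\mathcal J,\\
g(Y_{aj}),&j\notin\mathcal J.
\end{cases}
\]
Given the $\theta_a$, the cells are independent. If $\max_a|\theta_a|\le m^{-1/4}$, then $\mathcal T_{\varphi_a}(z_k+\theta_a)=z_k+\theta_a\pm\delta$, with the sign determined by the prior. Thus \eqref{eq:q} holds. Each distribution function is a composition of a normal distribution function with $g^{-1}$, translations, and possibly $\mathcal T_{\varphi_a}^{-1}$. This gives Assumption~\ref{as:1}(d).

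Under both priors, the panel is the same function of $(Y,\varphi)$, and $Y$ has the same law. Given $Y$, the variables $\theta_a/h$ are independent and normal with variance $1/(2mh^2)=4\log n$. The characteristic function of $\varphi_a$ at an integer $l$ therefore has modulus $n^{-2l^2}$. A shift by $\pi$ changes only the odd Fourier coefficients, so the two conditional laws of $\varphi_a$ are within $\sum_{l\text{ odd}}n^{-2l^2}\le4n^{-2}$ in total variation. The two laws of the panel are thus within $4/n$. Finally, condition both priors on $\max_a|\theta_a|\le m^{-1/4}$. This changes each law by at most $2n\exp(-\sqrt m/2)\to0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{th:lower}:}
Given an estimator $\tilde G$, let $\tilde P$ be a projection of rank $r$ whose range contains that of $\tilde G$. By Lemma~\ref{le:geom},
\[
\min_A\|\tilde GA-G\|/\sqrt m\ge c\|(I-\tilde P)P_\sigma\|=c\|\tilde P-P_\sigma\|/\sqrt2 .
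\]
Consider the test that selects the candidate $P_\sigma$ nearest to $\tilde P$. Whenever it errs, the estimation error is at least a constant times the smallest distance between candidates.

For the two priors of Lemma~\ref{le:mix}, this distance is at least $c(m\log m)^{-s/2}$. Every test errs with probability at least $1/2-o(1)$ under one of them.

For the term $n^{-1/2}$, let $\delta=0.1n^{-1/2}$ and $X_{aj}=\varkappa_{aj}+g(Y_{aj})$, with independent $Y_{aj}\sim\mathcal N(\delta\sigma_j,1)$. These models belong to $\mathcal P_\beta$ and satisfy \eqref{eq:q} with $\theta_a=0$. The Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{|\mathcal J|/8}$ sign vectors that differ pairwise in at least $|\mathcal J|/8$ places. Their projections are at least $cn^{-1/2}$ apart, and the Kullback--Leibler divergences are at most $2n|\mathcal J|\delta^2=0.02|\mathcal J|$. By Fano's inequality, every test has maximal error probability at least
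\[
1-\frac{0.02|\mathcal J|+\log2}{(|\mathcal J|/8)\log2}\ge\frac12 .
\]
Using whichever construction gives the larger distance proves the theorem. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{th:nec}:}
Pass to a subsequence along which $n\ge c(m\log m)^s$. Then $\delta\ge cn^{-1/2}$ in Lemma~\ref{le:mix}. In its models, the rows of $G$ indexed by $\mathcal C_1\setminus\mathcal J$ all equal one vector whose norm is bounded away from zero. The rows indexed by $\mathcal J$ equal $\exp(\pm\delta)$ times that vector.

Suppose that an estimator with rows $\tilde g_j$ has the expansion with a uniform remainder $o_p(n^{-1/2})$. The linear terms are independent across $j$ and centered, so their averages over either set are $O_p\{(nm)^{-1/2}\}$. Since the sign matrix preserves norms,
\[
\frac{\|\avg_{j\in\mathcal J}\tilde g_j\|}{\|\avg_{j\in\mathcal C_1\setminus\mathcal J}\tilde g_j\|}=\exp(\pm\delta)+o_p(n^{-1/2})
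\]
uniformly over the supports of the two priors. Comparing this ratio with one would distinguish the priors with error probability tending to zero. This contradicts Lemma~\ref{le:mix}. \qed

\end{document}
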